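# Packing Private Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_1,\dots,S_t$ be disjoint groups of vertices in an undirected multigraph. A Steiner forest may use the same edges for several groups. We ask how much connectivity each group can keep if no edge is shared. Let $L_i$ be the largest edge-connectivity between a vertex of $S_i$ and a vertex of another group. We construct, in polynomial time, edge-disjoint subgraphs $H_1,\dots,H_t$ such that every pair in $S_i$ loses at most $L_i$ of its edge-connectivity in $H_i$. The bound is independent of $t$, is best possible for every even value of $L_i$, and also holds in hypergraphs. It follows that if each $S_i$ is $(L_i+5k+4)$-edge-connected in a multigraph, then each group has $k$ Steiner trees, with all $tk$ trees edge-disjoint. We close with a conjecture on merging groups.

## 1 Introduction

Let $G$ be an undirected multigraph and let $\mathcal S=\{S_1,\dots,S_t\}$ be a family of disjoint nonempty vertex sets, called *groups*. Write $\lambda_G(x,y)$ for the maximum number of edge-disjoint $x,y$-paths. A set $S$ is *$k$-edge-connected* if $\lambda_G(x,y)\ge k$ for all distinct $x,y\in S$. An *$S$-tree* is a tree containing $S$, and an *$\mathcal S$-forest* is a forest in which every group lies in one component. Let $f(k)$ be the least integer such that every $f(k)$-edge-connected set $S$, in every multigraph, has $k$ edge-disjoint $S$-trees.

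**Kriesell's conjecture [7]:** $f(k)\le 2k$.

Lau [8] gave the first linear bound on $f$, and DeVos, McDonald and Pivotto [4] proved $f(k)\le 5k+4$. For forests, Chekuri and Shepherd [3] showed that an Eulerian graph has $k$ edge-disjoint $\mathcal S$-forests when every group is $2k$-edge-connected. Lau [9] treated general graphs, with $Qk$ in place of $2k$ for a constant $Q$. Zeng [13] recently repaired a gap in the thesis version of that argument and obtained $Q=32$.

These forest theorems depend on sharing. One group is cut off, and the other groups cross its part of the graph along its trees. If the groups are different nets of a circuit or different multicast sessions, each needs edges of its own. This suggests a question that we have not seen asked: *how much of its connectivity can every group keep privately, all at the same time?*

The answer is governed by the *external connectivity* of a group,
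$$L_i:=\max\{\lambda_G(x,y): x\in S_i,\ y\in S_j,\ j\ne i\},$$
where $L_1:=0$ if $t=1$.

**Theorem 1.** *For every multigraph $G$ and disjoint groups $S_1,\dots,S_t$, there are edge-disjoint subgraphs $H_1,\dots,H_t$ such that*
$$\lambda_{H_i}(x,y)\ \ge\ \lambda_G(x,y)-L_i\qquad\text{for all } i \text{ and all distinct } x,y\in S_i .$$

**Remark.** The loss $L_i$ is best possible for every even value $2\ell$. Take the cycle $x_1x_2\cdots x_ty_t\cdots y_2y_1x_1$ with each edge repeated $\ell$ times. Add $m$ further edges $x_iy_i$ for each $i$, and put $S_i=\{x_i,y_i\}$. Then $\lambda(x_i,y_i)=2\ell+m$ and $L_i=2\ell$. Only $tm+2\ell$ edges leave $\{x_1,\dots,x_t\}$. Hence, however large $t$ is, at most $2\ell$ groups can have more than $m$ private paths.

Theorem 1 turns a tree packing theorem for one group into one for many groups, with the same function $f$.

**Corollary 1.** *If each $S_i$ is $(L_i+f(k_i))$-edge-connected in a multigraph $G$, then there are $k_i$ $S_i$-trees for each $i$, all pairwise edge-disjoint. In particular, connectivity $L_i+5k_i+4$ suffices. If all degrees of $G$ are even, then $L_i+2k_i$ suffices.*

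**Corollary 2.** *If $S_i=\{x_i,y_i\}$ and $\lambda_G(x_i,y_i)\ge L_i+m_i$ for each $i$, then there are $m_i$ $x_i,y_i$-paths for each $i$, all pairwise edge-disjoint.*

Thus an edge-disjoint paths instance with distinct terminals is feasible whenever each terminal is strictly better connected to its partner than to any other terminal. The number of pairs plays no role. Strictness is essential: attaching a new leaf to each terminal turns any connected instance with at least two pairs into an equivalent one with $\lambda(x_i,y_i)=L_i=1$.

Corollary 1 and the forest theorems are incomparable. Its conclusion is stronger, but it needs a margin above $L_i$, and the Remark shows that such a margin is unavoidable.

Our main tool, Theorem 5, removes a fan of $a$ paths with prescribed first edges while lowering every local edge-connectivity by at most $a$. It requires the edges at the starting vertex to form a minimum cut between that vertex and another. The closest earlier work concerns a single path or cycle in a graph. Okamura [11] and Mader [10] found paths between given vertices whose removal lowers edge-connectivity by at most two. Okamura [12] did the same for closed trails through two given edges when the connectivity is even. Lau [9, proof of Lemma 3] chose a fan so as to control its effect on vertex degrees. Theorem 5 controls all local connectivities at a cost of one per path, and this is what makes Theorem 1 exact.

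## 2 Preliminaries

Section 2.1 fixes notation, Section 2.2 lists the known results that we use, and Section 2.3 outlines the proof.

### 2.1 Basic definitions

Our induction leaves the class of graphs, so from now on $G=(V,E)$ is a finite *hypergraph*. Its edges are sets of at least two vertices, and parallel edges are allowed. An edge keeps its identity when it is modified, and it is discarded if it shrinks to one vertex. We identify an edge set $F$ with the hypergraph $(V,F)$, and $G-F$ is obtained by deleting the edges of $F$.

An edge *crosses* $X\subseteq V$ if it meets both $X$ and $V-X$. The set of such edges is $\delta_G(X)$, and $d_G(X):=|\delta_G(X)|$. We omit the subscript $G$ when possible and write $\delta(v)$, $d(v)$ for singletons. A set $X$ *splits* $U$ if $U$ meets both $X$ and $V-X$.

A *path* is a sequence $u_0,e_1,u_1,\dots,e_n,u_n$ of distinct vertices and distinct edges with $u_{j-1},u_j\in e_j$. By Menger's theorem, $\lambda(x,y)$ is the minimum of $d(X)$ over the sets $X$ that split $\{x,y\}$. For $T\subseteq V$, a set $X$ is *$T$-tight* if $d(X)=\lambda(x,y)$ for some $x\in T\cap X$ and $y\in T-X$.

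**Cut decomposition.** Let $\emptyset\ne X\subsetneq V$. As in [9], we form $G_1$ by shrinking $V-X$ to a vertex $v_1$, and $G_2$ by shrinking $X$ to a vertex $v_2$. The edges common to $G_1$ and $G_2$ are exactly those of
$$\delta_G(X)=\delta_{G_1}(v_1)=\delta_{G_2}(v_2).$$
Shrinking does not lower the connectivity between two vertices whose images are distinct.

**Fans.** Let $z\ne h$ be vertices and let $A\subseteq\delta(z)$. An edge set $F$ is an *$A$-fan* at $z$ with *hub* $h$ if
$$F\cap\delta(z)=A\qquad\text{and}\qquad \lambda_F(z,h)=|A| .$$
Such an $F$ contains edge-disjoint $z,h$-paths $P_e$, $e\in A$, where $P_e$ starts with $e$ and has no other edge containing $z$. We call them the *paths of the fan*. Their union is again an $A$-fan.

The fan $F$ is *removable for $T$* if
$$\lambda_{G-F}(x,y)\ge\lambda_G(x,y)-|A|\qquad\text{for all distinct }x,y\in T .$$

### 2.2 Basic tools

The cut function of a hypergraph is symmetric and submodular. Hence, for all $X,Y\subseteq V$,
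$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\qquad d(X)+d(Y)\ge d(X-Y)+d(Y-X). \tag{1}$$
For $T\subseteq V$, put
$$r(X):=\max\{\lambda_G(x,y):x\in T\cap X,\ y\in T-X\},$$
with $r(X):=0$ if $X$ does not split $T$. This function is skew-supermodular:

**Lemma 1.** [5] *For all $X,Y\subseteq V$, at least one of the following holds:*
$$r(X)+r(Y)\le r(X\cap Y)+r(X\cup Y),\qquad r(X)+r(Y)\le r(X-Y)+r(Y-X).$$

The next fact is due to Gomory and Hu. We include the proof to cover hypergraphs.

**Lemma 2.** [6] *Shrinking a $T$-tight set $X$ preserves $\lambda(p,q)$ for all distinct $p,q\notin X$.*

*Proof.* Let $d(X)=\lambda(x,y)$ with $x\in X$ and $y\notin X$. Let $Y$ be the side of a minimum $p,q$-cut that contains $x$. The set $X\cap Y$ splits $\{x,y\}$, so $d(X\cap Y)\ge d(X)$. By (1), $d(X\cup Y)\le d(Y)$. The set $X\cup Y$ splits $\{p,q\}$ and does not split $X$. ∎

The following two theorems are used only in the corollaries.

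**Theorem 2.** [4] *If $S$ is $(5k+4)$-edge-connected in a multigraph, then there are $k$ edge-disjoint $S$-trees.*

**Theorem 3.** [7] *If $S$ is $2k$-edge-connected in a multigraph and every vertex outside $S$ has even degree, then there are $k$ edge-disjoint $S$-trees.*

### 2.3 Overview

We follow the outer induction of Chekuri and Shepherd [3] and Lau [9]. We find a set $X$ containing one group $S_i$, shrink it, and solve the problem for the other groups. Their subgraphs may pass through the shrunken vertex, so they must be reconnected inside $X$.

In [3, 9] the trees of $S_i$ provide these connections. Here we reserve a fan that leads every edge of $\delta(X)$ to one hub in $X$. The hub takes the place of the shrunken vertex, and the other groups lose nothing. The group $S_i$ receives all remaining edges inside $X$. If the fan is removable, then $S_i$ loses at most $d(X)$, and we can choose $X$ with $d(X)\le L_i$. Each group therefore pays only once.

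Section 3 proves the facts we need about fans and about the choice of $X$. Section 4 derives Theorem 1 from the existence of removable fans, which is proved in Section 5.

## 3 Structural results

### 3.1 Fans

Consider the cut decomposition along $X$. Let $B\subseteq\delta(X)$, and let $P_e$, $e\in B$, be the paths of a $B$-fan at $v_1$ in $G_1$ with hub $h$. For an edge set $H$ of $G_2$ with $H\cap\delta(X)\subseteq B$, define its *lift* to be the following edge set of $G$:
$$H^+:=H\cup\bigcup_{e\in H\cap\delta(X)}E(P_e).$$

**Lemma 3.** *Disjoint edge sets have disjoint lifts. Moreover, $\lambda_{H^+}(p,q)\ge\lambda_H(p,q)$ for all distinct vertices $p,q$ of $G_2$, where $v_2$ is read as $h$ on the left.*

*Proof.* The paths $P_e$ are edge-disjoint, and every edge of $P_e$ other than $e$ lies inside $X$. This gives the first claim.

In $G$, the edges of $P_e$ connect every vertex of $e$ to $h$. So the lift of a path of $G_2$ connects the ends of that path, with a visit to $v_2$ replaced by a visit to $h$. Apply this to $\lambda_H(p,q)$ edge-disjoint paths. ∎

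The rerouting in the next lemma is adapted from the proof of Lemma 3 in [9].

**Lemma 4.** *Let $F$ be an $A$-fan at $z$ with hub $h$, and let $v\notin\{z,h\}$. Then $F$ contains an $A$-fan, with hub $h$ or $v$, in which at most $|A|$ edges contain $v$.*

*Proof.* Say that a path of the fan has type $0$, $1$ or $2$ if none, exactly one, or at least two of its edges contain $v$. Let $n_j$ be the number of paths of type $j$.

For $P$ of type 1 or 2, let $P'$ consist of the edges of $P$ up to and including the first one that contains $v$. For $P$ of type 2, let $P''$ consist of the last edge containing $v$ and all later edges. Then $P'$ connects $z$ to $v$, and $P''$ connects $v$ to $h$. These two sets are disjoint, and each has exactly one edge containing $v$.

If $n_2\le n_0$, replace every path $P$ of type 2 by $P'\cup P''$. The result is an $A$-fan with hub $h$, and $n_1+2n_2\le|A|$ of its edges contain $v$.

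If $n_2>n_0$, assign to each path $Q$ of type 0 a different path $P$ of type 2, and take $E(Q)\cup P''$. Also take $P'$ for every path $P$ of type 1 or 2. These $|A|$ edge sets are disjoint, each connects $z$ to $v$, and each has exactly one edge containing $v$. Their union is the required fan, with hub $v$. ∎

### 3.2 Separated families and cores

Put $S:=S_1\cup\dots\cup S_t$. Call $\mathcal S$ *separated* if $\lambda(x,y)>L_i$ for all $i$ and all distinct $x,y\in S_i$. A *core* is an inclusion-minimal set among the $S$-tight sets that split no group. This is a variant of the notion in [3, 9], with tightness in place of a fixed bound on the cut.

**Lemma 5.** *If $\mathcal S$ is separated and $t\ge2$, then a core exists. Every core $X$ contains exactly one group $S_i$, and $d(X)\le L_i$.*

*Proof.* Let $U$ be a union of at least two groups, and choose distinct $p,q\in U$ with $\lambda(p,q)$ minimum. Then $\lambda(p,q)\le L_i$ for every $S_i\subseteq U$. Since $\mathcal S$ is separated, a minimum $p,q$-cut splits no group contained in $U$. Taking $U=S$ shows that a core exists.

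A core $X$ contains at least one group. Suppose it contains two or more, and take $U=S\cap X$. By Lemma 2 applied to $V-X$, some minimum $p,q$-cut has a side $Y\subseteq X$. This set $Y$ is $S$-tight, splits no group, and misses one of $p,q$. This contradicts the minimality of $X$.

So $S\cap X=S_i$ for some $i$, and tightness gives $d(X)\le L_i$. ∎

## 4 Proof of the main theorem

We prove Theorem 1 in the following stronger form.

**Theorem 4.** *Let $G$ be a hypergraph with disjoint groups $S_1,\dots,S_t$. There are disjoint edge sets $H_1,\dots,H_t$ with $\lambda_{H_i}(x,y)\ge\lambda_G(x,y)-L_i$ for all $i$ and all distinct $x,y\in S_i$. If $G$ is a multigraph with all degrees even, then each $H_i$ can be chosen with all degrees even.*

### 4.1 The fan theorem

**Theorem 5.** *Let $G$ be a hypergraph, let $T\subseteq V$, and let $z\in T$ satisfy $\lambda(z,u)=d(z)$ for some $u\in T-z$. Then for every $A\subseteq\delta(z)$ there is an $A$-fan at $z$ that has its hub in $T-z$ and is removable for $T$.*

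The proof is in Section 5. Our applications use only $A=\delta(z)$, but the induction needs arbitrary $A$.

To compare with the results on removable paths, take two vertices in the same component and join a new vertex $z$ to both. With $T=V$ and $A=\delta(z)$, Theorem 5 gives a path between the two vertices whose removal lowers every local connectivity by at most two. For graphs, statements of this kind go back to [10, 11], and we claim no priority for that case.

### 4.2 Proof of Theorem 4

*Proof.* We first reduce to separated families. On $S_i$, the relation "$x=y$ or $\lambda(x,y)>L_i$" is an equivalence. Replace every group by its equivalence classes. Each class of $S_i$ has external connectivity at most $L_i$, so the new family is separated. Given a solution for the new family, let $H_i$ be the union of the edge sets assigned to the classes of $S_i$. This suffices, because nothing is required for two vertices in different classes.

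Now assume that $\mathcal S$ is separated, and use induction on $t$. For $t=1$ take $H_1=E$. For $t\ge2$, let $X$ be a core and let $S_i$ be the group it contains. Form the cut decomposition along $X$.

Since $X$ is $S$-tight, some $x\in S_i$ has $\lambda_{G_1}(v_1,x)=d_{G_1}(v_1)$. Apply Theorem 5 to $G_1$ with $T=S_i+v_1$, $z=v_1$ and $A=\delta(X)$. We may take the resulting fan $F$ to be the union of its paths. Put $H_i:=E(G_1)-F$. All edges of $H_i$ lie inside $X$. By Lemma 5, for distinct $p,q\in S_i$,
$$\lambda_{H_i}(p,q)\ \ge\ \lambda_{G_1}(p,q)-d(X)\ \ge\ \lambda_G(p,q)-L_i .$$

By Lemma 2, all connectivities within $S-S_i$ are the same in $G_2$ as in $G$. So the other groups form a separated family in $G_2$, and their external connectivities have not increased. Induction gives disjoint edge sets for them in $G_2$. Let $H_j$, $j\ne i$, be the lifts of these sets along $F$. By Lemma 3 they are disjoint and have the required connectivities. Inside $X$ they use only edges of $F$, so they avoid $H_i$.

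Finally, suppose that $G$ is a multigraph with all degrees even. Then the same holds for $G_1$ and $G_2$. The fan $F$ consists of an even number of paths with the same two ends, so $H_i$ has even degrees. By induction, each edge set in $G_2$ can be chosen with even degrees. It then uses an even number of edges at $v_2$, so its lift also has even degrees. ∎

### 4.3 Consequences

Corollary 2 is Theorem 1 for groups of size two. Corollary 1 follows by packing $S_i$-trees in $H_i$, using the definition of $f$ and Theorems 2 and 3.

Theorem 5 also gives an extension theorem. Those in [4, 9, 13] require the prescribed edge classes at a vertex to be balanced in some sense. With additional connectivity, the classes may be arbitrary.

**Corollary 3.** *Let $G$ be a multigraph, $S\subseteq V$ and $v\notin S$. Suppose that $S$ is $(d(v)+f(k))$-edge-connected and that $\lambda(v,s)=d(v)$ for some $s\in S$. Then for any disjoint $E_1,\dots,E_k\subseteq\delta(v)$ there are edge-disjoint subgraphs $J_1,\dots,J_k$ such that $E(J_i)\cap\delta(v)=E_i$, and $J_i-v$ is connected and contains $S$.*

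*Proof.* Apply Theorem 5 with $T=S+v$, $z=v$ and $A=\delta(v)$. In $G-F$ the vertex $v$ is isolated and there are $k$ edge-disjoint $S$-trees. Each of them contains the hub. Add the paths $P_e$, $e\in E_i$, to the $i$-th tree. ∎

The term $d(v)$ is needed, by an obstruction of the kind given in [4, 13]. Join $x$ and $y$ by $k-2$ edges and by $d$ paths of length two, and join $v$ to the $d$ midpoints. Then $S=\{x,y\}$ is $(d+k-2)$-edge-connected. If $E_1=\delta(v)$, then $J_1$ takes at least two of the three edges at every midpoint. This leaves at most $k-2$ paths for the other $k-1$ subgraphs.

## 5 Proof of the fan theorem

Call the vertices of $T$ *terminals*, and call $|V|+\sum_{e\in E}|e|$ the *size* of $G$. Choose a counterexample $(G,T,z,A)$ to Theorem 5 with $|T|$ minimum and, subject to this, with minimum size. Put $a:=|A|$, and let $r$ be as in Section 2.2. An $A$-fan $F$ is removable for $T$ exactly when
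$$d_{G-F}(Y)\ \ge\ r(Y)-a \tag{2}$$
for all $Y\subseteq V$.

We have $|T|\ge3$. Indeed, if $T=\{z,u\}$, take $d(z)$ edge-disjoint $z,u$-paths. Those that start in $A$ form a removable fan.

Sections 5.1 and 5.2 show that all tight sets are trivial and that $V=T$. Section 5.3 selects a vertex $v$ of small degree. Sections 5.4 and 5.5 reach a contradiction in each of two cases by dropping $v$ from $T$.

### 5.1 Every tight set is trivial

**Lemma 6.** *If $X$ is $T$-tight, then $X$ or $V-X$ consists of a single terminal.*

*Proof.* Both sides contain a terminal. Suppose that both have at least two vertices. We may assume $z\notin X$. Form the cut decomposition along $X$, with terminal sets
$$T_1:=(T\cap X)+v_1,\qquad T_2:=(T-X)+v_2 .$$
Both have at most $|T|$ elements, and both hypergraphs have smaller size than $G$. So Theorem 5 holds for them.

The hypothesis on $z$ still holds in $G_2$. Hence $G_2$ has an $A$-fan $F_2$ at $z$ that is removable for $T_2$, with hub $h_2\in T_2-z$. Put $B:=F_2\cap\delta(X)$.

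Since $X$ is tight, $\lambda_{G_1}(v_1,x)=d_{G_1}(v_1)$ for some $x\in T\cap X$. Hence $G_1$ has a $B$-fan $F_1$ at $v_1$ that is removable for $T_1$, with hub $h_1\in T\cap X$.

Let $F:=F_1\cup F_2$. The two fans agree on $\delta(X)$, so $F\cap E(G_j)=F_j$ for $j=1,2$. In particular $F\cap\delta(z)=A$. Since $F$ contains the lift of $F_2$, Lemma 3 shows that $F$ is an $A$-fan in $G$. Its hub is $h_2$ if $h_2\ne v_2$, and $h_1$ otherwise.

It remains to check (2). Put $s(Y):=d_{G-F}(Y)-r(Y)$. We have:

* $s(Y)\ge-|B|$ if $Y\subseteq X$, because $F_1$ is removable;
* $s(Y)\ge-a$ if $Y$ does not split $X$, because $F_2$ is removable;
* $s(X)=-|B|$, because $d(X)=r(X)$.

For any $Y\subseteq V$, Lemma 1 and the inequalities (1) for $G-F$ give
$$s(X)+s(Y)\ \ge\ \min\{s(X\cap Y)+s(X\cup Y),\ s(X-Y)+s(Y-X)\}\ \ge\ -|B|-a .$$
Thus $s(Y)\ge-a$. So $F$ is removable, a contradiction. ∎

### 5.2 Every vertex is a terminal

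We use the trimming and merging operations of hypergraph splitting-off [1]. After Lemma 6, it is easy to see when they are safe.

**Lemma 7.** $V=T$.

*Proof.* Suppose that $w\in V-T$. Consider two operations:

1. remove $w$ from one edge;
2. replace two edges containing $w$ by their union.

Each operation reduces the size, and lowers every value $d(Y)$ by $0$ or $1$.

Suppose that one such operation leaves all terminal degrees unchanged. By Lemma 6 it leaves $d(Y)$ unchanged for every tight set $Y$. Any other set that splits a pair $x,y\in T$ had $d(Y)\ge\lambda(x,y)+1$. So all connectivities between terminals are preserved. Also, the edges at $z$ correspond one-to-one before and after the operation.

By minimality, the new hypergraph has a removable $A$-fan with hub in $T-z$. Replace its edges by the original edges from which they came. This decreases no cut of the fan or of its complement, and the edges of the fan at $z$ are exactly $A$. We obtain a removable $A$-fan in $G$, a contradiction.

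So every such operation changes a terminal degree. By the first operation, every edge at $w$ has the form $\{w,x\}$ with $x\in T$. By the second, all these edges have the same $x$. If there are any, then $x\ne z$, since otherwise $d(\{z,w\})<d(z)$, contrary to the hypothesis on $z$.

No path between terminals uses an edge at $w$. Deleting $w$ and its edges therefore gives a smaller counterexample. ∎

### 5.3 A vertex of small degree

By Lemmas 6 and 7, $\lambda(x,y)=\min\{d(x),d(y)\}$ for all distinct $x,y\in V$. Choose $u\in V-z$ of maximum degree, and then $v\in V-\{z,u\}$ of minimum degree. The hypothesis on $z$ gives $d(u)\ge d(z)$. Therefore
$$d(v)\le d(y)\ \text{ for all } y\ne z,\qquad r(Y)=\max_{y\in Y}d(y)\ \text{ for all }\emptyset\ne Y\subseteq V-u. \tag{3}$$
By symmetry, it is enough to verify (2) for nonempty $Y\subseteq V-u$.

Among the edges of $\delta(z)-A$, let $p$ be the number that do not contain $v$, and let $q$ be the number equal to $\{z,v\}$.

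Suppose that $Y$ splits $\{z,v\}$, and let $Y'$ be obtained by moving $z$ to the side of $v$. For every $A$-fan $F$,
$$d_{G-F}(Y')\ \le\ d_{G-F}(Y)+p-q,\qquad\text{with equality if } Y=\{v\}. \tag{4}$$
Indeed, only edges at $z$ can change their status, and in $G-F$ these are the edges of $\delta(z)-A$. The $q$ copies of $\{z,v\}$ stop crossing. The other edges containing both $z$ and $v$ already cross $Y$. So only the $p$ edges that avoid $v$ can start to cross. If $Y=\{v\}$, then all $p$ of them do, and every edge containing $z$, $v$ and a third vertex continues to cross.

### 5.4 The vertex $z$ is not tied to $v$

Say that $z$ is *tied* to $v$ if $d(z)<d(v)$ and $p<q$.

**Lemma 8.** *If $z$ is not tied to $v$, then $G$ has an $A$-fan at $z$ that is removable for $V$.*

*Proof.* We have $\lambda(z,u)=d(z)$. By the minimality of $|T|$, there is an $A$-fan that is removable for $V-v$ and has its hub in $V-\{z,v\}$. By Lemma 4 it contains an $A$-fan $F$ in which at most $a$ edges contain $v$. This smaller fan is still removable for $V-v$.

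Let $\emptyset\ne Y\subseteq V-u$. If $r(Y)=d(y)$ for some $y\in Y-v$, then
$$d_{G-F}(Y)\ \ge\ \lambda_{G-F}(y,u)\ \ge\ d(y)-a,$$
which is (2).

Otherwise, by (3), either $Y=\{v\}$, or $Y=\{v,z\}$ and $d(z)<d(v)$. In both cases $r(Y)=d(v)$. In the first case, $d_{G-F}(v)\ge d(v)-a$ by the choice of $F$. In the second case $p\ge q$, since $z$ is not tied to $v$. The equality in (4) then gives
$$d_{G-F}(\{v,z\})=d_{G-F}(v)+p-q\ \ge\ d(v)-a .$$
So (2) holds for every $Y$. ∎

### 5.5 The vertex $z$ is tied to $v$

In this case we raise the degree of $z$, so that protecting $z$ also protects $v$. Auxiliary edges at the distinguished vertex are used in a similar way in [13].

**Lemma 9.** *If $z$ is tied to $v$, then $G$ has an $A$-fan at $z$ that is removable for $V$.*

*Proof.* Obtain $G'$ from $G$ by adding $d(v)-d(z)$ new copies of the edge $\{z,v\}$. Here and below, $d$ and $r$ refer to $G$. Then $d_{G'}(z)=d(v)$. By (3), every set $Y\subseteq V-u$ that properly contains $\{z\}$ has $d_{G'}(Y)\ge r(Y)\ge d(v)$. Hence
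$$\lambda_{G'}(z,u)=d_{G'}(z)=d(v).$$

The terminal set $V-v$ is smaller than $T$. So $G'$ has an $A$-fan $F$ at $z$ that is removable for $V-v$. The new edges contain $z$ and are not in $A$, so $F$ uses none of them. Thus $F$ is an $A$-fan in $G$.

Let $\emptyset\ne Y\subseteq V-u$. Suppose first that $Y$ does not split $\{z,v\}$. No new edge crosses $Y$, and so
$$d_{G-F}(Y)=d_{G'-F}(Y)\ \ge\ \max_{y\in Y-v}\lambda_{G'}(y,u)-a\ \ge\ r(Y)-a .$$
For the last step, note that $\lambda_{G'}(y,u)\ge d(y)$ for every $y\in Y-v$. Also, if $v\in Y$, then $z\in Y$ contributes the value $d(v)$ to the maximum.

Now suppose that $Y$ splits $\{z,v\}$. If $Y=\{z\}$, then $d_{G-F}(Y)=d(z)-a$, as required. Otherwise, the set $Y'$ in (4) is a nonempty subset of $V-u$ that does not split $\{z,v\}$. Since $z$ has the smallest degree in $G$, (3) gives $r(Y')=r(Y)$. By (4), the inequality $p<q$, and the previous paragraph,
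$$d_{G-F}(Y)\ \ge\ d_{G-F}(Y')\ \ge\ r(Y)-a .$$
So (2) holds for every $Y$. ∎

Since $V=T$, the fans of Lemmas 8 and 9 have their hubs in $T-z$. Both cases therefore contradict the choice of the counterexample, and Theorem 5 is proved. ∎

## 6 Concluding Remarks

The proofs give polynomial time algorithms, with parallel edges listed explicitly. A core is found by the minimum cut computations in Lemma 5. A nontrivial tight set, if one exists, is found by computing minimum cuts with two prescribed vertices on each side.

To bound the recursion in Section 5, put $\tau=|T|-2$. A call with $\tau=0$ is a single flow computation. Every other call makes either one recursive call, or two whose values of $\tau$ add up to its own. So the calls with $\tau>0$ lie on at most $|T|$ branches. Along a branch, each step reduces $\tau$, or keeps $\tau$ and reduces the size. The size grows only in Lemma 9, where $\tau$ drops. It then grows by at most twice the maximum terminal degree, and that maximum never increases.

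Theorem 4 also applies to element-connectivity, where paths must be disjoint in edges and in vertices outside $S$ (see [2]). Subdivide every edge, and replace the star at each original vertex outside $S$ by one hyperedge on its neighbours. Edge-disjoint paths between vertices of $S$ in this hypergraph correspond to element-disjoint paths in the graph. Hence Theorem 1 holds with element-disjoint subgraphs, when $\lambda$ and $L_i$ are both measured by element-connectivity.

Theorem 1 gives little to a group whose internal and external connectivities are close. In the example of the Remark, the remedy is to merge all groups into one. We conjecture that merging always works, at the price of a constant factor.

**Conjecture 1.** *There is a constant $c$ with the following property. If every group is $ck$-edge-connected in a multigraph $G$, then the groups can be partitioned into families that have pairwise edge-disjoint subgraphs, with the union of each family $k$-edge-connected in its own subgraph.*

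This would derive the forest packing theorem from the tree packing theorem used as a black box, which the argument of [9] was unable to do.
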